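# Manifold Extraction from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Voronoi based surface reconstruction succeeds because the Delaunay triangulation of a dense sample contains a triangulation of the surface. We show that in higher dimensions this depends on the sampling condition. We construct arbitrarily dense samples of hypersurfaces in $\mathbb R^5$, in general position, whose Delaunay triangulations contain no manifold approximating the hypersurface. The sparsity condition that Dey, Giesen, Goswami and Zhao introduced for dimension detection removes this obstruction in every dimension and codimension. Under that condition, the candidate simplices of their algorithm contain a complex ambient isotopic to the sampled manifold. We extract it in expected $O(n\log n)$ time, in any fixed dimension, without weighting, moving or adding a point.

## 1 Introduction.

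Many algorithms reconstruct a shape by selecting simplices from the Delaunay triangulation of its sample. For surfaces in three dimensions this is justified by a theorem of Amenta and Bern [1]: if the sample is dense, the simplices whose dual Voronoi faces meet the surface form a triangulation of it. See [19] for recent density bounds. The COCONE algorithm [2] computes a superset of these simplices and then extracts a manifold from it.

Dey, Giesen, Goswami and Zhao [13] carried the first of these two steps to all dimensions. They introduced $(\varepsilon,\delta)$-samples to make the dimension detectable, and their algorithm COCONESHAPE selects *candidate simplices* that lie close to the manifold. They extract a manifold from the candidates only in three dimensions. This leaves the question whether the candidates, or even all Delaunay simplices, contain the right manifold in general.

Later work went around this question. Cheng, Dey and Ramos [12] exhibited the damage done by slivers, and Oudot [18] showed that the restricted Delaunay complex of a dense and sparse sample can have the wrong topology; see also [10]. These examples rule out one particular subcomplex. The provable algorithms change the Delaunay triangulation by weighting or perturbing the points [5, 9, 10, 12]. For hypersurfaces, Attali, Clémot, Dornelas and Lieutier [4] find a triangulation in the unweighted $\alpha$-complex under angle conditions, which they derive from density in three dimensions.

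In this paper we answer the question for both sampling conditions. Density alone is not enough, even when the dimension is known. There are arbitrarily dense samples of 4-manifolds in $\mathbb R^5$ for which *no* selection of Delaunay simplices is a manifold approximating the sampled one (Theorem 3.1). For $(\varepsilon,\delta)$-samples, extraction from the candidates is always possible and can be done efficiently (Theorem 6.1). To our knowledge neither statement has appeared before.

The negative result comes from a twisted ribbon, along which crowded sample points prevent any manifold of Delaunay simplices from turning. For the positive result we leave the sample alone and perturb the manifold. We move it until its distance from the low dimensional Voronoi faces is large compared with its own bending. This reverses Whitney's method [20], where the ambient complex is moved. The local lemma was used in [8] to perturb sample points. We use it in an induction that lowers the dimension of the places where the manifold is still too close to such a face.

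## 2 Samples and Delaunay complexes.

Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary. Its components may have different dimensions between $1$ and $d-1$. At $x\in M$ let $k(x)$ be the dimension, $T_x$ the affine tangent space, and $\Pi_x$ the orthogonal projection onto the tangent vectors. Balls $B(x,r)$ are closed.

### 2.1 Sampling conditions.

The local feature size $f$ is the distance to the medial axis of $M$. A finite set $P\subset M$ is an *$\varepsilon$-sample* if every $x\in M$ is within $\varepsilon f(x)$ of $P$. It is an *$(\varepsilon,\delta)$-sample* if also $\|p-q\|\ge\delta f(p)$ for distinct $p,q\in P$. As in [13], we take $\delta\ge\varepsilon/2$. Most of our positive results need only a counting condition of the kind used in [3].

DEFINITION 2.1. *Let $m\ge2$. A finite set $P\subset\mathbb R^d$ is an $(\varepsilon,m)$-cloud for $M$ if the following holds for every $x\in M$. The ball $B(x,\varepsilon f(x))$ meets $P$, and every ball of radius $\varepsilon f(x)$ centered within $f(x)/2$ of $x$ contains at most $m$ points of $P$.*

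A cloud need not lie on $M$. By packing, an $(\varepsilon,\delta)$-sample with $\varepsilon\le1/4$ is an $(\varepsilon,17^d)$-cloud.

We use three standard estimates [9, 15, 16]. There is an absolute constant $c_0$ such that, for $x,y\in M$ and $v\in T_x$,
$$\operatorname{dist}(y,T_x)\le\frac{\|x-y\|^2}{2f(x)},\qquad \operatorname{dist}(v,M)\le c_0\frac{\|x-v\|^2}{f(x)},\qquad \|\Pi_x-\Pi_y\|\le c_0\frac{\|x-y\|}{f(x)}.\tag{2.1}$$
The last two require $v,y\in B(x,f(x)/c_0)$. Sections 4 to 6 use only (2.1) and the fact that $f$ is 1-Lipschitz and positive on $M$. So $f$ may be replaced there by the constant $\min_M f$, the reach of $M$.

### 2.2 Restricted complexes and candidates.

Let $V_p$ be the Voronoi cell of $p\in P$. The dual $F^*$ of a Voronoi face $F$ is the convex hull of the points whose cells contain $F$. The duals form the Delaunay complex $D_P$, which is simplicial when $P$ is in general position. For $N\subset\mathbb R^d$, the *restricted complex* $D_P|_N$ consists of the duals of the faces that meet $N$ [14].

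The *cocone* of $p$ consists of the points of $V_p$ seen from $p$ at an angle less than $\pi/8$ with a certain $k(p)$-flat through $p$. All we need is that this flat makes an angle $O(\varepsilon)$ with $T_p$ [13, proof of Lemma 3.3]. A Delaunay cell of dimension $k(p)$ with vertex $p$ is a *candidate* if its dual meets the cocone of $p$.

## 3 Dense samples without triangulations.

The construction rests on two observations.

(i) A triangulation of a hypersurface divides the Voronoi vertices into two classes, and the classes cannot alternate around a Voronoi 2-face.

(ii) With enough sample points we can plant Voronoi 2-faces along many prescribed planes, and make the class of a vertex of one force the class of a vertex of another.

Write $\mathbb R^5=\mathbb R^3\times\mathbb R^2$ and $\mathbb R^3=\mathbb R\times\mathbb C$. Let $H=\{(s,re^{is}):s,r\in\mathbb R\}$ be the helicoid. Fix a closed connected smooth hypersurface $\Sigma_*$ that agrees with $H\times\mathbb R^2$ in $B(0,100)$. Fix $\alpha\in(0,1/100]$ smaller than a quarter of its reach.

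### 3.1 Signs.

DEFINITION 3.1. *Let $P$ be in general position on a closed connected hypersurface $\Sigma\subset\mathbb R^5$. A subcomplex $K$ of $D_P$ is an $\alpha$-triangulation if it is a closed 4-manifold, each of its 4-simplices has an empty circumscribing ball of radius less than $\alpha$, and it is homologous to $\Sigma$ modulo 2 within the $\alpha$-neighborhood of $\Sigma$.*

Call the two sides of $\Sigma$ positive and negative.

LEMMA 3.1. *If an $\alpha$-triangulation exists, then the Voronoi vertices, and all but finitely many points of the Voronoi edges, can be given signs so that:*

*(a) every such point farther than $\alpha$ from $\Sigma$ has the sign of its side;*

*(b) no four points on the boundary of a Voronoi 2-face have alternating signs in their cyclic order.*

*The unsigned points lie within $\alpha$ of $P$.*

*Proof.* The cycle $K$ bounds a unique compact 5-chain modulo 2. Give the points inside this chain the sign of the bounded side of $\Sigma$, and give the other points of $\mathbb R^5\setminus K$ the opposite sign. Call this the ambient sign. By the homology assumption, a point farther than $\alpha$ from $\Sigma$ has the ambient sign of its side.

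Give each Voronoi vertex the ambient sign of the interior of its dual simplex. Give an infinite end of a Voronoi edge the ambient sign of the exterior of the convex hull of $P$. The two ends of an edge differ exactly when its dual belongs to $K$. On each such edge choose an interior *mark* at distance less than $\alpha$ from $P$. Extend the signs along the edges so that they change only at marks. A tetrahedron lies in at most two 4-simplices of $K$, so a Voronoi 2-face carries at most two marks. This gives (b).

For (a), let $x$ be farther than $\alpha$ from $\Sigma$ and lie on the edge dual to a 4-simplex $\sigma$. Let $y$ be a relative interior point of $\sigma$. For any mark $x'$ consider the affine function
$$w\mapsto\|w-x\|^2-\operatorname{dist}(x,P)^2-\|w-x'\|^2+\operatorname{dist}(x',P)^2.$$
It is nonpositive on $\sigma$, negative at $x$, and nonnegative on the simplex dual to $x'$. Hence the segment $(y,x]$ misses $K$.

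After moving $x$ slightly along its edge, we may assume that it is not in the hyperplane of $\sigma$. The segment then starts in the 5-simplex, or the exterior region, on the side of $\sigma$ that contains $x$. This region is dual to the end of the edge reached by moving from $x$ away from the hyperplane. The distance to $P$ increases along that motion, so no mark is crossed. Thus the sign of $x$ is its ambient sign. ∎

### 3.2 A twisted ribbon.

Let $h>0$ be small and $J=\lceil4/h\rceil$. The *base sites* are the following points of $H$, where $\theta_n=(n+\frac12)h$:
$$a_n=(nh,0)\quad(0\le n\le J+1),\qquad c_n^\pm=(\theta_n,\pm he^{i\theta_n})\quad(0\le n\le J).$$
For $0\le n\le J$ define two segments, called *columns*, by
$$\Lambda_n^\pm(z)=\big(\theta_n,(\pm\tfrac{3h}8+iz)e^{i\theta_n}\big),\qquad|z|\le\tfrac14.$$
We call $z$ the *height*. The side of $\Sigma_*$ with positive heights will be the positive side.

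The nearest base sites of $\Lambda_n^\pm(z)$ are exactly $a_n,a_{n+1}$ and $c_n^\pm$. Indeed, these three are equidistant from it, while $c_n^\mp$ and the other $a_j$ are farther. For $j\ne0$, the squared distance to either $c^+_{n+j}$ or $c^-_{n+j}$ exceeds that to $a_n$ by at least $h^2(j^2-2|zj|)>0$.

The column $\Lambda_n^+$ has *source* $a_n$ and *target* $a_{n+1}$. The column $\Lambda_n^-$ has source $a_{n+1}$ and target $a_n$. For $1\le n\le J$, the site $a_n$ is thus the source of two columns and the target of two.

A *test plane* of $a_n$ is a plane in $\mathbb R^3$ that crosses these four columns transversally at heights in $(-\frac1{10},\frac1{10})$. We also require that the crossings form a strictly convex quadrilateral in which source and target columns alternate.

LEMMA 3.2. *There are a finite family of test planes and a number $\gamma\in(0,\frac1{100})$ with the following property. For every assignment of thresholds $\varphi\in[-2\alpha,2\alpha]$ to the columns, some plane of the family crosses its two source columns below $\varphi$ and its two target columns above $\varphi+3\gamma$.*

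*Proof.* The segment from $\Lambda_n^-(\varphi_n^-)$ to $\Lambda_n^+(\varphi_n^+)$ lies in the plane $\{\theta_n\}\times\mathbb C$ and has argument
$$\psi_n=\theta_n+\arctan\frac{\varphi_n^+-\varphi_n^-}{3h/4}.$$
The fraction is at most $1/(18h)$ in absolute value, so $|\psi_n-\theta_n|\le\pi/2-10h$. Since $\theta_J-\theta_0\ge4>\pi$, we have $\psi_{n-1}<\psi_n$ for some $n$. Choose $\psi$ strictly between them. It differs from each of $\theta_{n-1}$ and $\theta_n$ by at most $\pi/2-9h$.

Rotate the lines of these two segments about the midpoints of the segments until both have argument $\psi$. They are now parallel and span a plane. This plane crosses the four columns in a trapezoid, in the order $\Lambda_{n-1}^+,\Lambda_n^+,\Lambda_n^-,\Lambda_{n-1}^-$. The heights are at most $2\alpha+\frac{3h}8\cdot\frac1{9h}<\frac1{10}$ in absolute value. So it is a test plane of $a_n$.

The first argument has increased and the second has decreased. The plane therefore passes strictly above the thresholds on the target columns $\Lambda_{n-1}^+$ and $\Lambda_n^-$, and strictly below them on the source columns. These conditions are open in $\varphi$, and the set of assignments is compact. Finitely many planes and one margin $3\gamma$ suffice. ∎

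### 3.3 Fences.

We now replace each base site by clusters of sample points. Write points of $\mathbb R^3\times\mathbb R^2$ as $(q,\xi)$.

DEFINITION 3.2. *A fence at a base site $b$ consists of an orthonormal basis $(\mathbf u,\mathbf v)$ of $\mathbb R^2$ and affine functions satisfying $A_1<\dots<A_r$ on $B(0,10)\subset\mathbb R^3$. Its walls are the hyperplanes $\langle\mathbf v,\xi\rangle=A_j(q)$. They divide $B(0,10)\times\mathbb R^2$ into closed slabs numbered $0,\dots,r$ in order of increasing $\langle\mathbf v,\xi\rangle$.*

Put $S_j=A_1+\dots+A_j$ and $S_0=0$. For small $\lambda,\eta>0$, the *sites* of the fence are
$$p_j=(b-\lambda\eta\nabla S_j,\ \rho_j\mathbf u+j\eta\mathbf v),\qquad 0\le j\le r,$$
where $\rho_j>0$ is chosen so that $\|p_j\|^2=\|b\|^2+h^2+2\lambda\eta S_j(0)$. Then $\rho_j=h+O(\eta^2+\lambda\eta)$, and
$$\|(q,\lambda\xi)-p_j\|^2=\|q-b\|^2+h^2+\lambda^2\|\xi\|^2-2\lambda\rho_j\langle\mathbf u,\xi\rangle-2\lambda\eta\big(j\langle\mathbf v,\xi\rangle-S_j(q)\big).\tag{3.1}$$

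A base site may carry several fences with different vectors $\mathbf u$. Call $p_j$ *active* at $(q,\xi)$ if three conditions hold: $b$ is a nearest base site of $q$; the vector $\mathbf u$ maximizes $\langle\mathbf u,\xi\rangle$ among the fences at $b$; and $(q,\xi)$ lies in slab $j$.

If $\nu$ sites are active, their ties give $\nu-1$ affine equations. These are bisectors of base sites, equations $\langle\mathbf u-\mathbf u',\xi\rangle=0$, and walls. Call $(q,\xi)$ *regular* if their gradients are linearly independent.

LEMMA 3.3. *Let $(q,\xi)$ be regular. For small $\lambda,\eta$ there is a point $(q',\xi')$, tending to $(q,\xi)$ as $\lambda,\eta\to0$, such that the nearest fence sites of $(q',\lambda\xi')$ are exactly those active at $(q,\xi)$.*

*Proof.* The difference of two expressions (3.1) is affine in $(q,\xi)$. Divide it by $2\lambda\eta$ for two sites of one fence, by $2\lambda h$ for two fences at one base site, and by $1$ otherwise. The result converges to the corresponding comparison in the definition of active sites. An independent affine system retains a nearby solution under a small change of its coefficients, and strict inequalities persist. ∎

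So a regular point with six active sites yields a Voronoi vertex, and one with five yields a point on a Voronoi edge. We use the same name for the regular point and the point it yields.

Let the test planes of Lemma 3.2 be the zero sets of affine functions $g_1,\dots,g_r$. Fix $0<t_1<\dots<t_r<1$. At $a_n$ take $(\mathbf u,\mathbf v)=(e_1,e_2)$ for even $n$ and $(e_2,e_1)$ for odd $n$. Place there an *upper fence* with basis $(\mathbf u,\mathbf v)$ and $A_i=t_i$, and a *lower fence* with basis $(-\mathbf u,\mathbf v)$ and $A_i=t_i+\omega g_i$. Here $\omega>0$ is so small that, on $B(0,10)$, every $|\omega g_i|$ is less than half the smallest gap between the $t_i$.

Consider a column $\Lambda$ with source $a$, target $b$ and third base site $c$. Let $\xi_a$ and $\xi_b$ be the coordinates of $\xi$ along the vectors $\mathbf u$ of $a$ and $b$. The upper walls of $a$ are then $\xi_b=t_i$, and those of $b$ are $\xi_a=t_j$.

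Choose affine coordinates $(x,y,z)$ on $\mathbb R^3$ in which $\Lambda(z)=(0,0,z)$. Choose them so that, near $\Lambda$, the base Voronoi facet of $a,c$ is $\{y=0,x\ge0\}$ and that of $b,c$ is $\{x=0,y\ge0\}$. Place at $c$ one fence with the parallel walls
$$z+R(x-y)-\gamma(\xi_a-\xi_b)=w,\qquad w\in\gamma\mathbb Z\cap[-0.15,0.15].\tag{3.2}$$
The parameters are fixed in order: $R$ large, then $\eta$ small, then $\lambda$ small. Every regular point used below has $|z|\le\frac15$ and lies over the $O(1/R)$-neighborhood of a column.

To complete the sample, add an $h$-dense finite subset of the part of $\Sigma_*$ at distance at least $3h$ from all the points $(\theta_n,0,0)$. These additional points do not affect the nearest sites. A point of $H\times\mathbb R^2$ at distance $\varrho$ from $(\theta_n,0,0)$ has squared distance at least
$$z^2+\tfrac34\varrho^2-\tfrac34h\varrho\tag{3.3}$$
from $(\Lambda_n^\pm(z),0)$. For $\varrho\ge3h$ this exceeds $z^2+4h^2$, whereas the nearest fence sites have squared distance less than $z^2+2h^2$.

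As $\lambda\to0$ with $\eta$ fixed, the fence sites converge to distinct points of $\Sigma_*$. We use finitely many regular points, and the conclusion of Lemma 3.3 survives a sufficiently small motion of the sample. We may therefore put the sample $P$ in general position and pass through it a smooth hypersurface $\Sigma$ arbitrarily $C^2$-close to $\Sigma_*$. Every point of $\Sigma$ is within $6h$ of $P$.

### 3.4 The obstruction.

Suppose that $P$ has an $\alpha$-triangulation, and fix signs as in Lemma 3.1. By (3.3), points sufficiently near $(\Lambda(z),0)$ have the sign of $z$ when $2\alpha\le|z|\le\frac14$.

Fix a column. Let $g_i=0$ be a test plane of its source $a$, crossing it at height $z_i$. For a wall (3.2) with $w\ge z_i+\gamma$, define $Q_a(i,w)$ by
$$y=0,\quad\xi_a=0,\quad\xi_b=t_i,\quad g_i=0,\quad z+Rx=w-\gamma t_i.$$
For large $R$ these equations are independent, $x$ is positive, and $(x,y,z)$ is close to $\Lambda(z_i)$. Six sites are active: the two beside upper wall $i$ of $a$, the two beside lower wall $i$ of $a$, and the two beside wall $w$ of $c$. The first four do not depend on the column. Their Voronoi 2-face is the *face of the test plane*, and $Q_a(i,w)$ is one of its vertices.

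Similarly, let $g_j=0$ be a test plane of the target $b$, crossing the column at height $z_j$. For $w\le z_j-\gamma$, its face has a vertex $Q_b(j,w)$ near $\Lambda(z_j)$, given by
$$x=0,\quad\xi_b=0,\quad\xi_a=t_j,\quad g_j=0,\quad z-Ry=w+\gamma t_j.$$

LEMMA 3.4. *Let $z_i+\gamma\le w\le z_j-\gamma$. If $Q_a(i,w)$ is positive, then so is $Q_b(j,w)$.*

*Proof.* Let $Q$ be the point with
$$x=y=0,\quad\xi_a=t_j,\quad\xi_b=t_i,\quad z=w+\gamma(t_j-t_i).$$
It is regular. Its six active sites are those beside upper wall $i$ of $a$, upper wall $j$ of $b$, and wall $w$ of $c$.

Consider the four sites beside upper wall $i$ of $a$ and wall $w$ of $c$. Near the column, they are all active where $y=0$, $x\ge0$, $\xi_b=t_i$, $\xi_a\ge0$, and (3.2) holds. This set projects bijectively to the wedge
$$x\ge0,\qquad z+Rx\ge w-\gamma t_i.$$
The point $Q$ is on its vertical side and $Q_a(i,w)$ is on its slanted side. Neither is at the apex.

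Let $Q^+$ be the point of the vertical side with $z=\frac15$. There $\xi_a>1$, so exactly one further site is active, in the upper fence of $b$. Let $Q^-$ be the point of the slanted side with $z=-\frac15$. There $g_i\ne0$, so exactly one further site is active, in the lower fence of $a$. Both points are regular.

The points $Q^-,Q_a(i,w),Q,Q^+$ form a strictly convex quadrilateral in this order. By Lemma 3.3 they yield four points in the same cyclic order on the boundary of one Voronoi 2-face. Since $Q^-$ is negative and $Q_a(i,w)$ and $Q^+$ are positive, Lemma 3.1(b) makes $Q$ positive.

Now use the four sites beside upper wall $j$ of $b$ and wall $w$ of $c$. Their wedge is $y\ge0$, $z-Ry\le w+\gamma t_j$. Its boundary contains, in order, a negative point with $z=-\frac15$ on the vertical side, then $Q$, then $Q_b(j,w)$, and then a positive point with $z=\frac15$ on the slanted side. The same argument makes $Q_b(j,w)$ positive. ∎

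LEMMA 3.5. *The sample $P$ of $\Sigma$ has no $\alpha$-triangulation.*

*Proof.* Suppose that it has one. At each column, consider the test planes of the source for which all the vertices $Q_a(i,w)$ are positive. Let $\varphi$ be the minimum of $2\alpha$ and their heights $z_i$. Every test plane of the source has at least one vertex $Q_a(i,w)$, and that vertex is negative if $z_i<-2\alpha$. Hence $\varphi\in[-2\alpha,2\alpha]$.

Take the test plane that Lemma 3.2 provides for these thresholds. At each of its source columns it passes below $\varphi$, so its face has a negative vertex there.

At each target column its height $z_j$ exceeds $\varphi+3\gamma$. If $\varphi=2\alpha$, its vertices there are positive because of their height. Otherwise $\varphi=z_i$ for a source plane all of whose vertices $Q_a(i,w)$ are positive. There is a wall with $z_i+\gamma\le w\le z_j-\gamma$, and Lemma 3.4 gives a positive vertex.

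These four vertices lie on one Voronoi 2-face, close to the four corners of the quadrilateral of the test plane. Their signs alternate, contradicting Lemma 3.1(b). ∎

This already excludes extraction from the $\alpha$-complex. Adding two parallel components excludes the remaining Delaunay simplices as well.

THEOREM 3.1. *There are a compact smooth hypersurface $M_*\subset\mathbb R^5$ and a tubular neighborhood $\mathcal U$ of it with the following property. For every $\varepsilon>0$ there are a smooth hypersurface $M$, arbitrarily $C^2$-close to $M_*$, and an $\varepsilon$-sample $P$ of $M$ in general position, such that no subcomplex of $D_P$ in $\mathcal U$ is a closed 4-manifold homologous to $M$ in $\mathcal U$ modulo 2. In particular, no subcomplex of $D_P$ is isotopic to $M$ within $\mathcal U$.*

*Proof.* Let $M_*$ consist of $\Sigma_*$ and its two parallel hypersurfaces at distance $\alpha$. Let $\mathcal U$ be its $\alpha/3$-neighborhood, which has three components. Replace $\Sigma_*$ by $\Sigma$ with the sample above. Sample the outer components $6h$-densely, perturbing them slightly for general position. The reach of the resulting $M$ is bounded below independently of $h$, so we get an $\varepsilon$-sample for small $h$.

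An empty ball through a point of $\Sigma$ has radius less than $\alpha$. Otherwise, shrink it toward that point until its radius is $\alpha$. Its center is then within $\alpha$ of $\Sigma$, hence within $2\alpha/3$ of $M$, and the ball contains a sample point in its interior.

Suppose that a subcomplex as in the statement exists. Its part in the middle component of $\mathcal U$ has all vertices on $\Sigma$, and it remains Delaunay when the outer samples are deleted. That part is an $\alpha$-triangulation, contradicting Lemma 3.5. ∎

## 4 Topological guarantees.

We turn to the positive result. This section shows that $D_P|_N$ is isotopic to $N$ whenever $N$ misses the low dimensional Voronoi faces by a margin larger than its bending. The margin plays the role of protection in [7], but it implies no bound on the shape of the Delaunay cells. General position is not assumed.

DEFINITION 4.1. *Let $0<\tau\le\frac1{10}$ and $\kappa\le\tau/1000$. Let $N$ be a compact $C^2$ submanifold without boundary, and let $u:\mathbb R^d\to\mathbb R$ be $\kappa$-Lipschitz and positive on $N$. We call $N$ $(\kappa,\tau)$-clear if the following hold at every $x\in N$, with $T_x,\Pi_x$ and $k(x)$ referring to $N$.*

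*(a) $\operatorname{dist}(x,P)\le u(x)$.*

*(b) For $y\in N\cap B(x,50u(x))$, we have $\operatorname{dist}(y,T_x)\le\kappa\|x-y\|$ and $\|\Pi_x-\Pi_y\|\le\kappa\|x-y\|/u(x)$. Every point of $T_x\cap B(x,50u(x))$ is within $\kappa u(x)$ of $N$.*

*(c) $B(x,\tau u(x))$ meets no Voronoi face of dimension less than $d-k(x)$.*

Fix a point of such an $N$. Place it at the origin and scale so that $u(0)=1$. Let $T$ be the tangent space and $k$ its dimension. Write $y=y^\top+y^\perp$ for the tangent and normal parts of $y$, and put $S=\{y:\|y^\perp\|<\tau/2\}$.

LEMMA 4.1. *If a Voronoi face $F$ meets $S\cap B(0,10)$, then $F\cap S\subset B(0,13)$. Moreover, every normal vector of length less than $\tau/2$ equals $y^\perp$ for some $y\in F$.*

*Proof.* A point of $S\cap B(0,20)$ is within $\tau/2+\kappa$ of a point of $N$ where $0.99\le u\le1.01$ and the dimension is $k$. It is therefore within $1.1$ of $P$, and it lies on no face of dimension less than $d-k$.

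Let $F\subset V_p$. All points of $F\cap S\cap B(0,20)$ are within $1.1$ of $p$, so they lie in $B(0,13)$. By convexity, $F\cap S\subset B(0,13)$.

The normal projection of $F$ is a polyhedron, so it is closed. Let $v$ belong to it, with $\|v\|<\tau/2$. The fiber of $F$ over $v$ is a bounded polytope. Choose a vertex $y$ of the fiber, and let $G$ be the face of $F$ with $y$ in its relative interior. The projection is injective on $G$, since $y$ is a vertex of the fiber. Also $\dim G\ge d-k$. Hence the image of $G$ is a neighborhood of $v$. The projection of $F$ thus meets the open normal ball of radius $\tau/2$ in a nonempty set that is both open and closed in it. ∎

LEMMA 4.2. *Every Voronoi face that meets $S\cap B(0,10)$ meets $N$.*

*Proof.* By Lemma 4.1, the face $F\subset V_p$ contains a point $y_0\in T\cap B(0,13)$. Minimize $\|y-z\|$ over $y\in F$ and $z\in N\cap B(0,20)$. The minimum is at most $\kappa$. Both $y$ and $y_0$ are within $1.1$ of $p$, so $\|z\|<16$. Thus $y-z$ is normal to $N$ at $z$.

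Lemma 4.1, applied at $z$, gives a point $y'\in F\cap T_z$. Since $y$ is the point of the convex set $F$ closest to $z$,
$$0\le\langle y'-y,y-z\rangle=-\|y-z\|^2.$$
Hence $y=z$. ∎

LEMMA 4.3. *The normal disc $\{y:y^\top=0,\ \|y\|\le3\}$ contains exactly one point of $D_P|_N$. That point has norm at most $2.2$.*

*Proof.* On $T\cap B(0,2)$ consider
$$g(a)=\|a\|^2-\operatorname{dist}(a,P)^2=\max_{p\in P}\big(2\langle a,p\rangle-\|p\|^2\big).$$
We have $g(0)\le0$, and $g(a)>0$ when $\|a\|>1.1$. So $g$ has an interior minimum $a$ with $\|a\|\le1.1$. At a minimum of a maximum of affine functions, zero is a convex combination of the gradients of the functions attaining the maximum. Hence some convex combination $y$ of the nearest sample points of $a$ has $y^\top=0$. It satisfies $\|y\|\le2.2$. It belongs to the dual of the smallest face containing $a$, and that face meets $N$ by Lemma 4.2.

For uniqueness, let $y\in F^*$ and $y'\in F'^*$ lie in the disc, where $F$ and $F'$ meet $N$. A point $z\in F\cap N$ satisfies $\|z-y\|\le\operatorname{dist}(z,P)\le1+\kappa\|z\|$. So $\|z\|\le5$, and $z\in S$ by (b). The same holds for $F'$. Lemma 4.1 now gives $a\in F$ and $a'\in F'$ with $(a-a')^\perp=-s(y-y')$ for some $s>0$.

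For vertices $p$ of $F^*$ and $p'$ of $F'^*$, the nearest point inequalities give $\langle a-a',p-p'\rangle\ge0$. Taking convex combinations,
$$0\le\langle a-a',y-y'\rangle=-s\|y-y'\|^2.$$
Hence $y=y'$. ∎

THEOREM 4.1. *If $N$ is $(\kappa,\tau)$-clear, an ambient isotopy carries $N$ onto $D_P|_N$, moving each $x\in N$ by at most $2.2u(x)$.*

*Proof.* The normal discs of radii $3u(x)$, $x\in N$, are disjoint. To see this, suppose that the disc at the origin contains a point $z+v$ of the disc at $z$, where $u(z)\le u(0)=1$. Then $\|z\|\le6$, and
$$\|z^\top\|=\|(\Pi_0-\Pi_z)v\|\le3\kappa\|z\|,\qquad\|z^\perp\|\le\kappa\|z\|.$$
So $z=0$. The discs therefore form an embedded disc bundle. Their interiors form an open set by invariance of domain.

A point $y$ of $D_P|_N$ is within $u(z)$ of some $z\in N$. Its closest point $x\in N$ is within $2u(z)$ of $z$, so $y$ lies in the disc at $x$. By Lemma 4.3, the bundle projection is a continuous bijection from the compact set $D_P|_N$ to $N$. Hence $D_P|_N$ is the graph of a continuous normal field $s$ with $\|s\|\le2.2u$.

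For $0\le\mu\le1$, map the disc at $x$ to itself by
$$v\mapsto v+\mu\Big(1-\frac{\|v\|}{3u(x)}\Big)s(x).$$
This is the identity plus a contraction, and it fixes the boundary of the disc. Extending by the identity gives the isotopy. ∎

## 5 Perturbing the manifold.

Let $P$ be an $(\varepsilon,m)$-cloud for $M$, and put $u=2\varepsilon f$. We perturb $M$ into a clear manifold. A wide perturbation bends little, but it has many Voronoi faces to avoid. We overcome this with two observations, stated in units of $u$.

(i) Under a random perturbation of width $L$, any $j+1$ affinely independent nearby places all lack clearance with probability about $L^{-(j+1)}$.

(ii) If the places at risk form a $j$-dimensional set, there are only about $L^j$ of them within distance $L$.

The local lemma then leaves a $(j-1)$-dimensional set at risk, on a smaller scale.

### 5.1 Anchors and clearance.

Call a number *moderate* if it is at most $m^c$ with $c$ depending only on $d$. We will choose moderate numbers $L_{-1}<L_0<\dots<L_d$, in this order, and then a number $t$ with moderate reciprocal. Finally we require $\varepsilon\le m^{-c}$ with $c$ large. In particular $\varepsilon\le t$, and $u$ varies by at most one percent on every ball used below. The letter $C$ denotes moderate numbers that do not depend on the $L_j$, $t$ or $\varepsilon$.

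Choose a finite set of *anchors* $a\in M$, with radii $r_a$ and $k(a)$-flats $\tilde T_a$ through $a$, such that:

(A1) every $x\in M$ is within $u(x)$ of an anchor, and each ball of radius $u(x)$ centered within $f(x)/4$ of $x$ contains at most $C$ anchors;

(A2) $u(a)\le r_a\le Cu(a)$;

(A3) $\tilde T_a$ makes an angle at most $C\varepsilon$ with $T_a$.

For example, take a maximal subset of $M$ with $\|a-a'\|\ge\min(u(a),u(a'))$, and put $r_a=u(a)$ and $\tilde T_a=T_a$. Let $\rho$ be a moderate bound on the ratio of the radii of any two anchors in one of the balls used below.

Put $\Delta_a=\tilde T_a\cap B(a,2r_a)$. Let $Z_a$ be the union of the sets $F\cap B(a,4r_a)$ over the Voronoi faces $F$ of dimension less than $d-k(a)$. These sets are determined by the moderately many points of $P\cap B(a,9r_a)$, and each face is determined by at most $d+1$ points. So $Z_a$ has at most $C$ convex pieces.

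DEFINITION 5.1. *For a $C^2$ vector field $X$ on $\mathbb R^d$, let $H_a$ be the image of $\Delta_a$ under $y\mapsto y+X(a)+DX(a)(y-a)$. The clearance of $X$ at $a$ is $\operatorname{dist}(H_a,Z_a)/r_a$.*

### 5.2 Random fields.

Fix a $C^2$ function $\chi$, piecewise polynomial in $\|x\|^2$, that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$. For $L\ge1$, choose a maximal set of anchors, called *centers*, with $\|c-c'\|\ge L\min(r_c,r_{c'})$. Every anchor is within $Lr_c$ of some center $c$. The *random field of width $L$* is
$$Y(x)=tL\sum_c\chi\Big(\frac{x-c}{Lr_c}\Big)\big(Lr_cb_c+S_c(x-c)\big).$$
The entries of the vectors $b_c$ and the $d\times d$ matrices $S_c$ are independent and uniform in $[-1,1]$. By packing, at most $C$ supports overlap at a point. On the support of $Y$ we therefore have
$$\|Y\|\le CtL^2u,\qquad\|DY\|\le CtL,\qquad\|D^2Y\|\le Ct/u.\tag{5.1}$$
Adding $Y$ changes any clearance by at most $C_0tL^2$, for a moderate $C_0\ge1$.

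We start with $X_d=0$. For $j=d,\dots,0$ we set $X_{j-1}=X_j+Y_j$, where $Y_j$ is a suitable outcome of the random field of width $L_j$. Put $\tau_j=2C_0tL_j^2$, and let $E_j$ be the set of anchors where $X_j$ has clearance at most $\tau_j$. If $L_j\ge2L_{j-1}$, then $E_{j-1}\subset E_j$ for every outcome.

At stage $j$ write $L=L_j$ and $\ell=L_{j-1}$. We always take $L$ larger than a suitable $C\ell^2$. A tuple of anchors $(a_0,\dots,a_j)$ is *spread* if it lies in $B(a_0,8\rho\ell r_{a_0})$ and
$$\Big\|\sum_{i=1}^j\lambda_i(a_i-a_0)\Big\|\ge5d\rho\,r_{a_0}\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^j.$$
For $j=0$, every single anchor is a spread tuple.

LEMMA 5.1. *A given spread tuple lies in $E_{j-1}$ with probability at most $C\ell^{d^2+2d+2}L^{-(j+1)}$.*

*Proof.* Normalize so that $a_0=0$ and $r_{a_0}=1$. Choose a center $c$ within $Lr_c$ of $a_0$. Its cutoff equals $1$ near every $a_i$. Condition on the variables of all other centers.

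Near the $a_i$, the term of $c$ is the affine map $tL(\beta+Sy)$, where $S=S_c$ and $\beta=Lr_cb_c-Sc$. The pair $(\beta,S)$ has density at most $CL^{-d}$, and the range of $\beta$ is covered by $CL^d$ unit balls. It is therefore enough to bound the Lebesgue measure of the event when $\beta$ is confined to one unit ball.

Let $G_i$ be the affine map of Definition 5.1 at $a_i$, with the term of $c$ omitted. For a convex piece $F$ of $Z_{a_i}$, put
$$\Omega_{i,F}=\Big\{\Big(y,\frac{z-G_i(y)}{tL}\Big):y\in\Delta_{a_i},\ z\in F\Big\}\subset\mathbb R^{2d}.$$
This convex set has dimension at most $k(a_i)+(d-k(a_i)-1)=d-1$. Put $\theta=\tau_{j-1}/(tL)=2C_0\ell^2/L\le1$. If $a_i\in E_{j-1}$, then $\|\beta+Sy-w\|\le C\theta$ for some $F$ and some $(y,w)\in\Omega_{i,F}$.

Only the part of $\Omega_{i,F}$ in a fixed ball of radius $C\ell$ can occur. That part contains a $\theta$-dense set of at most $C(\ell/\theta)^{d-1}$ points. So the event is covered by $C(\ell/\theta)^{(d-1)(j+1)}$ events of the form
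$$\|\beta+Sy_i-w_i\|\le C\theta\qquad(0\le i\le j),$$
with fixed $w_i$ and fixed $y_i\in\Delta_{a_i}$.

Since $\|y_i-a_i\|\le2\rho$, the spread condition gives $\|\sum\lambda_i(y_i-y_0)\|\ge\|\lambda\|$. The restriction of $S$ to the $j$-dimensional span of the $y_i-y_0$ is thus confined to a set of diameter $C\theta$. Given $S$, so is $\beta$. Each covering event has measure at most $C\theta^{d(j+1)}$. The total is at most $C\ell^{d^2}\theta^{j+1}$, which gives the claim. ∎

We use the local lemma in the form of Moser and Tardos [17]. Consider finitely many events determined by independent variables. Suppose that each has probability at most $p$ and shares variables with at most $D\ge1$ others, and that $ep(D+1)\le1$. Then some outcome avoids them all. It is found by repeatedly redrawing the variables of an event that occurs, with at most one redraw per event in expectation.

LEMMA 5.2. *For any moderate $L_{-1}\ge1$, there are moderate $L_0,\dots,L_d$ and outcomes $Y_d,\dots,Y_0$ for which $E_{-1}$ is empty.*

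*Proof.* We maintain the following property, with a moderate $C_1$ independent of the widths:
$$|E_j\cap B(a,8\rho L_jr_a)|\le C_1L_j^j\qquad\text{for all }a\in E_j.\tag{5.2}$$
For $j=d$ it follows from (A1).

Assume (5.2) at stage $j$. For each spread tuple in $E_j$, consider the event that it lies in $E_{j-1}$. If two such events depend on a common center, their first anchors are within $8\rho Lr_{a_0}$ of each other. By (5.2) there are at most $C_1L^j$ choices for the first anchor of the second tuple. There are at most $C\ell^d$ choices for each of its other anchors. So we may take $D=C\ell^{d^2}L^j$.

By Lemma 5.1, the local lemma applies with $L=C\ell^{6d^2}$ for a suitable $C$. This rule defines moderate widths. We obtain an outcome for which $E_{j-1}$ contains no spread tuple. If $j=0$, then $E_{-1}$ is empty.

Let $j\ge1$ and $a_0\in E_{j-1}$. Put $W=E_{j-1}\cap B(a_0,8\rho\ell r_{a_0})$. We claim that $W$ lies within $Cr_{a_0}$ of a $(j-1)$-flat. Choose $a_1,\dots,a_j\in W$ to maximize the $j$-volume of their simplex with $a_0$. If this volume is zero, the claim is clear. Otherwise, since the tuple is not spread, some unit vector $\lambda$ violates the spread inequality. Take $i$ with $|\lambda_i|\ge1/\sqrt j$. Then $a_i$ is within $5d\rho\sqrt j\,r_{a_0}$ of the flat spanned by the other vertices. By maximality, so is every point of $W$.

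It follows that $W$ is covered by $C\ell^{j-1}$ balls of radius $u(a_0)$. With (A1), this gives (5.2) for $j-1$. ∎

THEOREM 5.1. *For every $d$ there is a constant $c$ such that the following holds. If $P$ is an $(\varepsilon,m)$-cloud for $M$ and $\varepsilon\le m^{-c}$, there is a $C^2$ diffeomorphism $\Phi$ of $\mathbb R^d$, with $\|D\Phi-I\|\le\frac1{100}$ everywhere and $\|\Phi(x)-x\|\le\varepsilon f(x)/50$ on $M$, for which $D_P|_{\Phi(M)}$ is ambient isotopic to $M$. The isotopy moves each $x\in M$ by at most $5\varepsilon f(x)$.*

*Proof.* Let $X=X_{-1}$, $\Phi=\mathrm{id}+X$ and $N=\Phi(M)$. By (5.1), taking $t=1/(CL_d^2)$ ensures $\|X\|\le u/100$ on the support of $X$, $\|DX\|\le\frac1{100}$, and $\tau_{-1}\le\frac1{10}$. The maps $\mathrm{id}+\mu X$, $0\le\mu\le1$, form an ambient isotopy from $M$ to $N$.

We check Definition 4.1. Condition (a) follows from $\operatorname{dist}(x,P)\le u(x)/2$ on $M$.

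The bound $\|D^2X\|\le Ct/u$ does not involve the widths. For $x\in M$ and $y\in B(x,Cu(x))$ it gives
$$\|\Phi(y)-\Phi(x)-D\Phi(x)(y-x)\|\le\frac{Ct\|y-x\|^2}{u(x)},\qquad\|D\Phi(y)-D\Phi(x)\|\le\frac{Ct\|y-x\|}{u(x)}.$$
Combining these with (2.1) and $\varepsilon\le t$ gives (b) with $\kappa=C_2t$, where $C_2$ is moderate and independent of the widths. Using (A3) and enlarging $C_2$, we also get:

$$\begin{gathered}\Phi(M\cap B(a,1.5r_a))\text{ lies within }\kappa r_a\text{ of }H_a,\\ \text{and }H_a\text{ lies within }\kappa r_a\text{ of }N.\end{gathered}\tag{5.3}$$

Put $\tau=\tau_{-1}/2=C_0tL_{-1}^2$. Since $C_2$ is independent of the widths, we may choose $L_{-1}$ at the outset so that
$$1000\,\kappa r_a\le\tau u(a)\quad\text{for all anchors }a.\tag{5.4}$$
In particular $\kappa\le\tau/1000$.

For $x\in M$, take an anchor $a$ within $u(x)$. By Lemma 5.2 and (5.3), the distance from $\Phi(x)$ to $Z_a$ exceeds $(2\tau-\kappa)r_a>\tau u(\Phi(x))$. The ball of radius $\tau u(\Phi(x))$ about $\Phi(x)$ lies in $B(a,4r_a)$, so (c) holds. Theorem 4.1 completes the proof. ∎

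The cloud may fill space. Take $f$ to be the reach and $P$ to be the points of a fine grid in a large cube. Then $m\le(\sqrt d+1)^d$ and $D_P$ is the cubical complex of the grid. We obtain the following, which was proved in [6] for hypersurfaces and for codimension two with trivial normal bundle.

COROLLARY 5.1. *Every compact smooth submanifold of $\mathbb R^d$ without boundary is ambient isotopic to a subcomplex of any sufficiently fine cubical grid of $\mathbb R^d$.*

## 6 Manifold extraction.

Now let the cloud $P$ lie on $M$. We use its $n$ points as anchors, so (A1) holds. The radii and flats can be computed from $P$ by a local fit in the spirit of [16].

Let $r_p$ be twice the distance from $p$ to its $m$th nearest other sample point. To find $\tilde T_p$, start with the flat $\{p\}$. While some sample point in $B(p,3r_p)$ is at distance at least $r_p$ from the current flat, enlarge the flat to contain it.

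LEMMA 6.1. *These radii and flats satisfy (A2) and (A3).*

*Proof.* The ball $B(p,\varepsilon f(p))$ contains at most $m$ sample points, including $p$. So $r_p\ge u(p)$. By (2.1), every point of $T_p$ within a moderate multiple of $u(p)$ from $p$ has a sample point within $u(p)$. Applying this to $m$ points spaced $3u(p)$ apart on a tangent ray gives $r_p\le8mu(p)$.

The vectors from $p$ to the selected points have lengths at most $3r_p$ and successive altitudes at least $r_p$. By (2.1) their normal parts are at most $C\varepsilon r_p$. Hence every direction in their span makes an angle at most $C\varepsilon$ with $T_p$, and there are at most $k(p)$ of them.

If there were fewer, some unit tangent vector $v$ would be orthogonal to the final flat. A sample point within $u(p)$ of $p+2r_pv$ would then qualify for selection, a contradiction. ∎

The numbers $L_j,t,\tau_j$ and $\kappa$ depend only on $d$ and $m$. The algorithm therefore needs neither $\varepsilon$ nor the dimensions of the components.

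EXTRACT$(P,m,d)$

```
 1  for all p in P
 2      compute r_p, the flat at p, and the Voronoi faces meeting B(p, 4r_p)
 3  endfor
 4  X := 0
 5  for j := d downto 0
 6      compute E_j and draw a random field Y of width L_j
 7      while some spread tuple in E_j has clearance at most τ_{j-1}
              for X + Y at all of its anchors
 8          redraw the variables on which that tuple depends
 9      endwhile
10      X := X + Y
11  endfor
12  output F* for each face F within κ r_p of H_p for some p in P
```

We measure time on a real RAM that can draw uniform random numbers.

THEOREM 6.1. *For every $d$ there is a constant $c$ such that the following holds. Let $P\subset M$ be an $(\varepsilon,m)$-cloud with $n$ points and $\varepsilon\le m^{-c}$. Then EXTRACT outputs, in expected time $m^cn\log n$, a subcomplex of $D_P$ that has vertex set $P$ and is ambient isotopic to $M$.*

*In particular, for every $(\varepsilon,\delta)$-sample with $\varepsilon\le\varepsilon_0(d)$, it does so in expected time $O(n\log n)$. In this case every maximal cell of the output is a candidate of COCONESHAPE.*

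*Proof.* Let $N=\Phi(M)$ be as in Theorem 5.1. By (5.3), every face that meets $N$ is reported. Conversely, a reported face comes within $2\kappa r_p$ of a point of $N$. By (5.4) and Lemma 4.2, it meets $N$. The output is therefore $D_P|_N$, which is ambient isotopic to $M$.

By the first inequality of (2.1), $V_p$ contains the disc of radius $f(p)$ normal to $M$ at $p$. The tangent space of $N$ at $\Phi(p)$ meets this disc within $u(p)/10$ of $\Phi(p)$. By Lemma 4.2, $V_p$ meets $N$. So every sample point is a vertex.

Every computation at an anchor involves only moderately many of its nearest neighbors. These can be found for all anchors in time $m^{O(1)}n\log n$ [11]. Each distance comparison is a semialgebraic test with $O(d)$ variables and moderately many constraints of bounded degree. Each stage has at most $m^{O(1)}n$ events, and a redraw affects moderately many of them. The local lemma gives the stated time.

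Finally, let $P$ be an $(\varepsilon,\delta)$-sample. The output is homeomorphic to $M$, so a maximal cell $F^*$ with vertex $p$ has dimension $k(p)\ge1$. Take $z\in F\cap N$. It is equidistant from $p$ and another sample point, so
$$u(p)/8\le\delta f(p)/2\le\|z-p\|\le u(z).$$
By (2.1) and the bound on $\Phi$, its distance from $T_p$ is at most $u(p)/50$. Hence $z-p$ makes an angle less than $\pi/16$ with $T_p$. For small $\varepsilon$, the point $z$ lies in the cocone of $p$. ∎

Since $m$ may grow as a power of $1/\varepsilon$, the theorem also covers random samples, which are not sparse.

COROLLARY 6.1. *Let $M$ have pure dimension $k$. Draw $n$ independent points from a density on $M$ bounded above and away from zero. With probability tending to one, their Delaunay complex has a subcomplex that uses all $n$ points and is ambient isotopic to $M$.*

*Proof.* Take $\varepsilon=A(\log n/n)^{1/k}$ with $A$ a large constant. Cover $M$ by $O(\varepsilon^{-k})$ balls of radius $\frac12\varepsilon\min_Mf$ centered on $M$. Each has probability of order $\varepsilon^k$. By Chernoff's bound, with probability tending to one each contains at least one and at most $O(\log n)$ sample points. The sample is then an $(\varepsilon,m)$-cloud with $m=O(\log n)$, and $\varepsilon\le m^{-c}$ for large $n$. ∎

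*Remark.* The constants in Theorem 6.1 are very large and depend on the ambient dimension. The output may contain slivers, and we do not claim that its cells approximate the tangent spaces. Theorem 3.1 concerns 4-manifolds, while density alone suffices for surfaces in $\mathbb R^3$. We do not know whether density alone suffices for 3-manifolds.
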